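# Computational Limits of Efficient Tests in Two-way ANOVA under Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of testing for interaction is studied in an $a\times b$ normal layout with unknown and unequal cell variances. The likelihood ratio test (LRT) is fully efficient in Bahadur's sense. It is proved that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no valid test that runs in polynomial time retains any fixed fraction of this efficiency. The LR statistic itself is NP-hard to approximate within any constant factor, even with two observations per cell. The amount of heteroscedasticity that causes the loss is also located. An approximation scheme for the restricted likelihood gives polynomial-time tests with efficiency arbitrarily close to one when the ratio of the largest to the smallest variance is $O((\log ab)^{1/5})$. Under the randomized exponential time hypothesis, any prescribed efficiency is lost once this ratio reaches a larger power of $\log ab$. No such loss occurs for simple effects or treatment effects.

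## 1 Introduction

The analysis of a replicated two-factor experiment usually begins by asking whether the factors interact. When the cell variances are unknown and unequal, the LRT for this question requires the additive fit of largest likelihood. This fit is easy to miss.

Take a $2\times2$ table with cell means $2,-2$ in the first row and $-2,2$ in the second. Let each cell have $n$ observations and maximum likelihood variance estimate one. Reweighted least squares started at the ordinary fit never moves, and it reports $-2\log\lambda=n\log625$. Fitting three cells exactly already gives $n\log 65$.

Several tests are available for this model. Bishop and Dudewicz (1981) used two-stage sampling, Ananda and Weerahandi (1997) used generalized $p$-values, and Xu *et al.* (2013) used the parametric bootstrap. Mondal and Kumar (2026) developed the LRT and proposed hill climbing for the maximum likelihood estimators (MLEs). The example above shows that their iteration need not reach the MLEs.

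Multiple roots of the likelihood equations occur already in the Behrens–Fisher problem; see Sugiura and Gupta (1987) and Buot *et al.* (2007). For two multivariate samples, Belloni and Didier (2008) gave a globally convergent algorithm. The optimality of likelihood ratios at small significance levels goes back to Bahadur (1967); see Hsieh (1979) for normal models.

It remains to ask whether the efficiency of the LRT can be attained in a two-way layout by any feasible computation, using this statistic or another. Computational lower bounds are known for sparse principal components (Berthet and Rigollet, 2013) and for sparse regression (Zhang *et al.*, 2014). We know of none for this classical model.

Consider independent observations
$$
Y_{ijm}\sim N(\mu_{ij},\sigma_{ij}^2);\qquad i=1,\dots,a;\quad j=1,\dots,b;\quad m=1,\dots,n,
$$
where $a,b,n\ge2$. Write $k=ab$ and $\theta=(\mu,\sigma)$. The hypothesis of no interaction is
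$$
H_{0AB}:\ \mu_{ij}=u_i+v_j\ \text{ for some } u\in\mathbb R^a,\ v\in\mathbb R^b .
$$
We show that the answer depends on the variance ratio $\max\sigma_{ij}^2/\min\sigma_{ij}^2$, and that it changes when this ratio is polylogarithmic in $k$.

The lower bounds use a theorem of O'Donnell *et al.* (2015) on integer difference equations. That theorem assumes the Unique Games Conjecture of Khot (2002), which is proved in the preprint OpenAI (2026). For earlier hardness results on violated linear equations, see Amaldi and Kann (1998).

The algorithm combines three known ideas: exhaustive sampling (Arora *et al.*, 1999), estimation of a centroid from a small sample (Inaba *et al.*, 1994), and a Hilbert space embedding (Schoenberg, 1938). The closest approximation scheme known to us is that of Cohen-Addad *et al.* (2024), for low-rank fitting under a loss that counts nonzero residuals.

Section 2 treats interaction effects, Section 3 treats simple and treatment effects, and Section 4 concludes. All proofs are in the Appendix.

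## 2 Testing for Interaction Effects

### 2.1 The LRT and its efficiency

Let $\phi(x)=\log(1+x^2)$. For $a\times b$ arrays $y$ and $s$ with $s_{ij}>0$, define
$$
F(u,v)=\sum_{i,j}\phi\Big(\frac{y_{ij}-u_i-v_j}{s_{ij}}\Big),\qquad K(y,s)=\min_{u,v}F(u,v).
$$
Let $\bar Y_{ij}$ be the cell means and $\hat\sigma_{ij}^2=n^{-1}\sum_m(Y_{ijm}-\bar Y_{ij})^2$. Maximizing the likelihood over the variances gives
$$
-2\log\lambda_{AB}=n\hat K,\qquad \hat K=K(\bar Y,\hat\sigma).
$$
The population value $K(\theta)=K(\mu,\sigma)$ is twice the least Kullback–Leibler divergence, per replicate, from $\theta$ to $H_{0AB}$.

A *test* is a rule, possibly randomized, defined for all $a,b,n$ and all levels $e^{-\ell}$, $\ell=1,2,\dots$. It is *valid* if its rejection probability is at most $e^{-\ell}$ throughout $H_{0AB}$, whatever the variances. The LRT rejects when $\hat K$ exceeds the smallest valid critical value.

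A test runs in *polynomial time* if a randomized algorithm, reading binary digits of the observations, carries it out in time polynomial in $k$, $n$, $\ell$ and
$$
B=\log\big(2+\max|Y_{ijm}|+\max\hat\sigma_{ij}^{-1}\big).
$$
The quantity $B$ counts the digits needed to see the scale of the data.

**Definition.** A valid test has *efficiency* $\rho$ on a class $\mathcal A$ of parameter points if, for some constant $c$, its power at $\theta\in\mathcal A$ is at least $2/3$ whenever
$$
n\ge k^c,\qquad \ell\ge k^c,\qquad \rho\,nK(\theta)\ge2\ell. \tag{1}
$$

Such a test needs at most $1/\rho$ times Bahadur's bound $2\ell/K(\theta)$ on the number of replicates. The first two conditions ask that the Bahadur limit set in at polynomial size. Some such uniformity is necessary, since exhaustive search becomes affordable once $n$ is large enough relative to the layout.

**Theorem 1.** *For every $\rho<1$, the LRT has efficiency $\rho$ on the class of all alternatives in all layouts. No valid test has efficiency $\rho>1$ on a class that contains an alternative.*

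### 2.2 Widely unequal variances

Let $\mathcal A(\kappa(k))$ be the class of parameter points, in all layouts, whose variance ratio is at most $\kappa(k)$.

We use two standard complexity assumptions. The assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ says that no randomized polynomial-time algorithm solves 3SAT. The randomized exponential time hypothesis (Impagliazzo and Paturi, 2001) says that no randomized algorithm solves 3SAT with $N$ variables in time $2^{o(N)}$.

**Theorem 2.** *Let $\rho\in(0,1]$ and $\delta>0$.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no valid polynomial-time test has efficiency $\rho$ on $\mathcal A(k^\delta)$.*
2. *Under the randomized exponential time hypothesis, there is $C=C(\rho)$ such that no valid polynomial-time test has efficiency $\rho$ on $\mathcal A((\log k)^C)$.*

The theorem applies to every test, whether or not it uses the likelihood. If the variances are unrestricted, the separation appears already with duplicates.

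**Theorem 3.**

1. *For $n=2$ and integer data, it is NP-hard to approximate $-2\log\lambda_{AB}$ within any constant factor. It is also NP-hard to decide whether the asymptotic chi-square LRT rejects at level $0.05$.*
2. *Fix any $n_1\ge2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every valid polynomial-time test there are an alternative and a level at which the LRT with two replicates has power at least $0.99$, while the given test with $n_1$ replicates has power below $2/3$.*

### 2.3 Approximate MLEs under moderately unequal variances

The first algorithm extends guessed effects of a few rows to a complete fit.

**Algorithm 1.** The input consists of $y$, $s$, rows $I_1,\dots,I_t$ and guesses $g_1,\dots,g_t$.

- *Step 1.* For each column $j$, choose $\hat v_j$ to minimize $\sum_{m=1}^t\phi\big((y_{I_mj}-g_m-v)/s_{I_mj}\big)$.
- *Step 2.* For each row $i$, choose $\hat u_i$ to minimize $\sum_j\phi\big((y_{ij}-u-\hat v_j)/s_{ij}\big)$.

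The second algorithm supplies the guesses. Its Step 1 handles small values of $K(y,s)/k$, and its Step 2 handles large values.

**Algorithm 2.** The input consists of rational arrays $y,s$, a bound $\kappa\ge2$ on $\max s_{ij}^2/\min s_{ij}^2$, and a rational $\eta\in(0,1/24]$.

- *Step 0.* Rescale $y$ and $s$ so that $\min s_{ij}=1$. Put $R=\max_{i,j}|y_{ij}-y_{i1}-y_{1j}+y_{11}|$. If $R=0$, return the exact additive fit.
- *Step 1.* Put $t=\lceil\kappa^2/\eta^2\rceil$ and draw $I_1,\dots,I_t$ independently and uniformly from the rows. For each column $j_0$ and each integer power $h$ of $4$ with
$$
\frac{\phi(R/(4\sqrt\kappa))}{4k}\le h\le\frac{\log(2\kappa)}{\eta},
$$
run Algorithm 1 with all guesses satisfying
$$
g_m\in y_{I_mj_0}+\eta\sqrt h\,\mathbb Z,\qquad |g_m-y_{I_mj_0}|\le\eta\sqrt h+\sqrt{\kappa(e^{16th}-1)} .
$$
- *Step 2.* Put $t_1=\lceil\eta^{-2}\rceil$. Run Algorithm 1 with every $s_{ij}$ replaced by one. Do this for all $t_1$-tuples of rows and all guesses that are signed sums of at most $5t_1$ entries of $y$.
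- *Step 3.* Among the fits obtained, return one with the least value of $F$.

**Theorem 4.** *For every $\varepsilon>0$ there are $\eta$ and $C_\varepsilon$ such that Algorithm 2 returns a fit with $F\le(1+\varepsilon)K(y,s)$ with probability at least $1/2$. On an input of length $L$, its running time is at most $\exp(C_\varepsilon\kappa^4\log\kappa)\,L^{C_\varepsilon}$.*

### 2.4 An efficient polynomial-time test

Fix a rational $\varepsilon\in(0,1)$ and a function $\kappa(k)\ge1$.

**Algorithm 3.**

- *Step 1.* Compute rational arrays with $|y_{ij}-\bar Y_{ij}|\le\hat\sigma_{ij}/\sqrt{kn}$ and $\hat\sigma_{ij}^2\le s_{ij}^2\le(1+\varepsilon)\hat\sigma_{ij}^2$. If $\max s_{ij}^2/\min s_{ij}^2>8\kappa(k)$, stop without rejecting.
- *Step 2.* Run Algorithm 2 independently $2\ell+2$ times, with accuracy $\varepsilon$ and bound $8\kappa(k)$. Let $\tilde K$ be the least value of $F$ obtained.
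- *Step 3.* Reject $H_{0AB}$ if
$$
T=\sqrt{(n-1)\tilde K/(1+\varepsilon)}>\sqrt{2k}+\sqrt{2\ell+2}+2,
$$
where the difference of the two sides is evaluated to within one.

**Theorem 5.** *Let $\rho<1$ and $\kappa(k)=C(\log k)^{1/5}$ for any constant $C\ge1$. For small enough $\varepsilon$, Algorithm 3 is a valid polynomial-time test with efficiency $\rho$ on $\mathcal A(\kappa(k))$.*

The level is controlled for all variances. The bound on their ratio is needed only for the power.

## 3 Testing for Simple Effects and Treatment Effects

The hypothesis of no simple effects of factor $A$ is $\mu_{ij}=v_j$. The hypothesis of no treatment effects in the additive model is the same set of distributions, tested against a smaller class of alternatives. For both problems, efficiency is defined as above with $K$ replaced by
$$
K_0(y,s)=\sum_j\min_v\sum_i\phi\Big(\frac{y_{ij}-v}{s_{ij}}\Big).
$$

**Theorem 6.** *For both problems, there is a valid polynomial-time test that has efficiency $\rho$ on the class of all alternatives, for every $\rho<1$.*

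## 4 Conclusion

Of the three testing problems in the heteroscedastic two-way layout, only interaction separates statistical efficiency from computational feasibility. Nearly full efficiency is available in polynomial time when the variance ratio is a small power of $\log ab$. No fixed fraction of it is available when the ratio may be any positive power of $ab$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The power comparisons concern small significance levels, as Bahadur efficiency does. At level $0.05$ we have shown that the asymptotic LRT is hard to carry out, but not that its power is hard to match. The exact power of $\log ab$ at which efficiency is lost also remains open.

## Appendix

### A.1 Proof of Theorem 1

For $s>0$,
$$
\phi(x/s)=\int_0^\infty|e^{\mathrm i\omega x}-1|^2e^{-s\omega}\,\frac{d\omega}{\omega}, \tag{2}
$$
since both sides vanish at $x=0$ and have derivative $2x/(s^2+x^2)$. Hence $\sqrt\phi$ is subadditive, and $\phi(x+x')\le2\phi(x)+2\phi(x')$. Also $\phi(x)\le x^2$, and for $r\ge1$,
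$$
\phi(rx)\le r^2\phi(x),\qquad \phi(rx)\le\phi(x)+\log r^2. \tag{3}
$$
By Minkowski's inequality,
$$
\Big|\sqrt{K(y,s)}-\sqrt{K(y',s)}\Big|\le\Big(\sum_{i,j}(y_{ij}-y'_{ij})^2/s_{ij}^2\Big)^{1/2}. \tag{4}
$$

**Lemma 1.** *Under $H_{0AB}$, $\;P\big(\sqrt{(n-1)\hat K}>\sqrt{2k}+\sqrt{2\ell}\big)\le e^{-\ell}$.*

*Proof.* Evaluating $F$ at the true means gives $\hat K\le-\sum\log W_{ij}$, where the variables
$$
W_{ij}=\frac{\hat\sigma_{ij}^2}{\hat\sigma_{ij}^2+(\bar Y_{ij}-\mu_{ij})^2}
$$
are independent with law $\mathrm{Beta}((n-1)/2,1/2)$. Each is stochastically larger than $W\sim\mathrm{Beta}((n-1)/2,1)$, and $-(n-1)\log W\sim\chi_2^2$. So $(n-1)\hat K$ is stochastically smaller than $\chi^2_{2k}$. Gaussian concentration of the Euclidean norm finishes the proof. ∎

**Lemma 2.** *With $K=K(\theta)$, the power of any valid test at $\theta$ is at most $\frac19+\exp\big(nK/2+3\sqrt{nK}-\ell\big)$.*

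*Proof.* Let $(u,v)$ attain $K$, and put $\tau_{ij}=1+(\mu_{ij}-u_i-v_j)^2/\sigma_{ij}^2$. Let $P_0$ be the null distribution with means $u_i+v_j$ and variances $\tau_{ij}\sigma_{ij}^2$.

Under $\theta$, one observation in cell $(i,j)$ contributes to $\log(dP_\theta/dP_0)$ a term distributed as
$$
\tfrac12\log\tau_{ij}-\tfrac12Z^2+\frac{(Z+\sqrt{\tau_{ij}-1})^2}{2\tau_{ij}},\qquad Z\sim N(0,1).
$$
Its mean is $\frac12\log\tau_{ij}$, and its variance is $\frac12(1-\tau_{ij}^{-2})\le\log\tau_{ij}$. The log likelihood ratio therefore has mean $nK/2$ and variance at most $nK$.

By Chebyshev's inequality it exceeds $z=nK/2+3\sqrt{nK}$ with probability at most $1/9$. Rejection on the complementary event has $P_\theta$-probability at most $e^{z}e^{-\ell}$. ∎

**Lemma 3.** *Let $\varepsilon\in(0,1)$ and $n\ge160k/\varepsilon^2$. With probability at least $0.9$, all ratios $\hat\sigma_{ij}^2/\sigma_{ij}^2$ lie in $[(1+\varepsilon)^{-1},1+\varepsilon]$ and*
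$$
(1+\varepsilon)\sqrt{(n-1)\hat K}\ge\sqrt{nK(\theta)}-\sqrt{20k}.
$$

*Proof.* Since $E(\hat\sigma_{ij}^2/\sigma_{ij}^2-1)^2\le2/n$, all ratios are within $\varepsilon/2$ of one with probability at least $0.95$. By Markov's inequality, $n\sum(\bar Y_{ij}-\mu_{ij})^2/\sigma_{ij}^2\le20k$ with probability at least $0.95$.

On both events, (4) and (3) give $\sqrt{nK(\theta)}\le\sqrt{(1+\varepsilon)n\hat K}+\sqrt{20k}$. Finally, $n\le(1+\varepsilon)(n-1)$. ∎

*Proof of Theorem 1.* Given $\rho<1$, choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)^2\rho<1$. Under (1), both $k/n$ and $k/\ell$ are at most $4^{1-c}$. For large $c$, Lemma 3 therefore gives, with probability at least $0.9$,
$$
\sqrt{(n-1)\hat K}\ge\frac{\sqrt{2\ell/\rho}-\sqrt{20k}}{1+\varepsilon}>\sqrt{2k}+\sqrt{2\ell}.
$$
By Lemma 1 the LRT then rejects.

For $\rho>1$, fix an alternative $\theta$, take $n=\lceil2\ell/(\rho K(\theta))\rceil$, and let $\ell\to\infty$. Condition (1) eventually holds, while the bound in Lemma 2 tends to $1/9$. ∎

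### A.2 Proofs of Theorems 2 and 3

O'Donnell *et al.* (2015) prove the following under the Unique Games Conjecture. For all $\varepsilon,\delta>0$ there is an integer $Q$ such that the following problem is NP-hard. Given equations $x_p-x_q=d$ with integers $|d|\le Q$, distinguish the case where some integer assignment satisfies a fraction $1-\varepsilon$ of them from the case where none satisfies a fraction $\delta$. By OpenAI (2026), the conjecture holds.

Weights on equations can be replaced by repetitions, with an arbitrarily small change in these fractions. An equation with $p=q$ can be split in two by a new variable. We may therefore use the result in the following form.

> For every $\varepsilon>0$ there is $Q\ge1$ such that the following is NP-hard. Given $b_0\ge1/\varepsilon$ equations $x_{p_j}-x_{q_j}=d_j$ in $a_0$ integer variables, with $p_j\ne q_j$ and $|d_j|\le Q$, let $V$ be the least number of violated equations. Distinguish **(Y)** $V\le\varepsilon b_0$ from **(N)** $V\ge b_0/3$.

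From such a system we build a layout with one row for each variable and one column for each equation. For an integer $M\ge M_0=(3Qa_0b_0)^2$, put
$$
\mu_{ij}=\begin{cases}Md_j,&i=p_j,\\0,&\text{otherwise},\end{cases}\qquad
\sigma_{ij}=\begin{cases}1,&i\in\{p_j,q_j\},\\M^3,&\text{otherwise}.\end{cases}
$$
Then replace each row and each column by $r$ identical copies. The resulting point $\theta$ has $k=r^2a_0b_0$ cells and variance ratio at most $M^6$. Put $D=r^2b_0\log M$.

**Lemma 4.** *In case (Y), $K(\theta)\le6\varepsilon D$. In case (N), $K(\theta)\ge D/3$.*

*Proof.* Copying multiplies $K$ by exactly $r^2$. For the upper bound, copy an optimal fit. For the lower bound, restrict any fit to one randomly chosen copy of each row and column, which divides its cost by $r^2$ on average. So we may take $r=1$.

Take an assignment that violates $V$ equations. Shift it on each connected component of the graph of satisfied equations so that one variable in the component is zero. These equations remain satisfied, and now $|x_i|\le a_0Q$.

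Put $u_i=Mx_i$ and $v_j=-Mx_{q_j}$. All residuals have absolute value at most $3a_0QM\le M^2$. Among the cells with $\sigma_{ij}=1$, at most $V$ have a nonzero residual, and each costs at most $\phi(M^2)\le5\log M$. Every other cell costs at most $M^{-2}$. Hence $K(\theta)\le5V\log M+1$, which gives the first claim.

Conversely, take any real $u,v$. Call equation $j$ good if the residuals in cells $(p_j,j)$ and $(q_j,j)$ both have absolute value below $M/(2a_0)$. For a good equation,
$$
|(u_{p_j}-u_{q_j})/M-d_j|<1/a_0 .
$$
A simple cycle of good equations has length at most $a_0$. The signed sum of its constants $d_j$ is therefore an integer of absolute value below one, so it is zero. It follows that the good equations have a common integer solution.

Thus at least $V$ equations are not good. Each of them costs at least $\phi(M/(2a_0))\ge\log M$, so $K(\theta)\ge V\log M$. ∎

We can simulate a polynomial-time test on data from $\theta$. With probability $0.99$, the quantity $B$ is bounded by a polynomial in $k$, $n$ and $\log M$. The test then reads only polynomially many digits, and these can be sampled to total variation error $0.01$. So the simulation takes time polynomial in $k,n,\ell,\log M$ and changes the rejection probability by at most $0.02$.

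By Lemma 2,
$$
nK(\theta)\le\ell\ \text{ and }\ \ell\ge64\quad\Longrightarrow\quad\text{the power at }\theta\text{ is at most }\tfrac19+e^{-8}<\tfrac14 . \tag{5}
$$

*Proof of Theorem 2.* Suppose a valid polynomial-time test has efficiency $\rho$ with constant $c$. We may take $\rho$ rational and $c\ge3$ an integer. Put
$$
\varepsilon=\rho/100,\qquad M=M_0,\qquad n=\lceil12k^c/\rho\rceil ,
$$
and choose an integer $\ell\in[\rho nD/12,\ \rho nD/6]$. Then $n,\ell\ge k^c\ge64$.

In case (Y), $nK(\theta)\le6\varepsilon nD\le\ell$, so the power is below $1/4$ by (5). In case (N), $\rho nK(\theta)\ge2\ell$, so the power is at least $2/3$, provided that $\theta$ lies in the class under consideration. Repeated simulation then distinguishes the two cases.

For part 1, take $r=M^{\lceil3/\delta\rceil}$. Then $M^6\le k^\delta$, and all sizes are polynomial in the size of the system. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

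For part 2, start from a 3SAT formula with $N$ variables. The system obtained from it has $M\le N^{c_1}$, where $c_1$ depends only on $\rho$. Take $r=2^{\lceil\sqrt N\rceil}$. Then $\log k\ge\sqrt N$, so $M^6\le(\log k)^{12c_1}$. With $C=12c_1$, the simulation decides the formula in time $2^{O(\sqrt N)}$. ∎

*Proof of Theorem 3.* Take $r=1$ and $M=M_0\,3^{10^4a_0}$. This number has polynomially many digits, and $D\ge10^4a_0b_0$.

For part 1, use the two observations $\mu_{ij}\pm\sigma_{ij}$ in each cell. Then $-2\log\lambda_{AB}=2K(\theta)$. Lemma 4 separates the two cases by the factor $1/(18\varepsilon)$, which is arbitrarily large.

For the decision at level $0.05$, append columns with $\mu_{ij}=0$ and $\sigma_{ij}=M^3$ until the degrees of freedom $f=(a-1)(b-1)$ lie in $[D/8,D/4]$. This adds at most $D/2\le M^2$ cells. So $K$ does not decrease, and the cost of the fit in Lemma 4 increases by at most one.

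Take $\varepsilon<1/112$. In case (Y), $2K\le14\varepsilon D<f$. In case (N), $2K\ge2D/3>2f$. Since $f\ge1250$, the upper $5\%$ point of $\chi^2_f$ lies between $f$ and $2f$.

For part 2, use the layout without the extra columns. Take $\varepsilon=1/(360n_1)$ and an integer $\ell\in[D/60,D/30]$. In case (Y), $n_1K(\theta)\le\ell$, so by (5) every valid test with $n_1$ replicates has power below $1/4$.

From $\phi(x+x')\le2\phi(x)+2x'^2$ and (3),
$$
\hat K\ge\tfrac12K(\theta)-\sum_{i,j}\frac{(\bar Y_{ij}-\mu_{ij})^2+\hat\sigma_{ij}^2}{\sigma_{ij}^2},
$$
and the sum has mean $k$. In case (N), therefore, with probability at least $0.99$,
$$
\hat K\ge D/6-100k>D/7>4k+4\ell\ge(\sqrt{2k}+\sqrt{2\ell})^2 .
$$
By Lemma 1, the LRT with $n=2$ has power at least $0.99$. If the given test had power at least $2/3$ at all these points, simulating it would distinguish (Y) from (N). ∎

### A.3 Proof of Theorem 4

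The first lemma shows that a few sampled rows locate a column effect. It needs no bound on the size of the entries.

**Lemma 5.** *Let $x_1,\dots,x_a$ be real and $1\le s_i\le\sqrt\kappa$. Put $f_i(v)=\phi((x_i-v)/s_i)$ and $f=a^{-1}\sum_i f_i$. Let $\hat f=t^{-1}\sum_mf_{I_m}$, where the $I_m$ are independent and uniform. Fix $v^*\in\mathbb R$, $\eta\in[0,1]$ and $\xi\ge0$. If a random point $\hat v$ satisfies $\hat f(\hat v)\le(1+\eta)\hat f(v^*)+\xi$, then*
$$
Ef(\hat v)\le\big(1+\eta+23\kappa/\sqrt t\,\big)\big(f(v^*)+\xi\big).
$$

*Proof.* Translate so that $v^*=0$. Work in the complex space $L^2(e^{-\omega}d\omega/\omega)$ on $(0,\infty)$. Put $\psi_x(\omega)=e^{\mathrm i\omega x}-1$ and $w_i(\omega)=e^{-(s_i-1)\omega}\le1$. By (2), $\|\psi_v\|^2=\phi(v)$, $\|w_i\psi_{x_i}\|^2\le f_i(0)$, and
$$
f_i(v)-f_i(0)=\phi(v/s_i)-2\operatorname{Re}\langle\psi_v,w_i\psi_{x_i}\rangle .
$$

Let $\Delta_1$ be the Kolmogorov distance between the sample and population distributions of the $s_i$. Let $\Delta_2$ be the norm of the difference between the sample and population means of $w_i\psi_{x_i}$. On $s\ge1$, the function $\phi(v/s)$ is monotone in $s$, with values in $[0,\phi(v)]$. Hence, simultaneously for all $v$,
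$$
f(v)-f(0)\le\hat f(v)-\hat f(0)+\Delta_1\phi(v)+2\Delta_2\sqrt{\phi(v)}. \tag{6}
$$

By (3), $\phi(v)\le\kappa\phi(v/s_i)\le2\kappa\{f_i(v)+f_i(0)\}$. Averaging over the sample gives
$$
\phi(\hat v)\le6\kappa\{\hat f(0)+\xi\}.
$$

Independence gives $E\Delta_2^2\le f(0)/t$. The Kolmogorov distance for $t-1$ draws exceeds $z$ with probability at most $2e^{-2(t-1)z^2}$ (Massart, 1990). Integrating this bound and allowing $1/t$ for the remaining draw gives $E(\Delta_1\mid I_m)\le3/\sqrt t$ for each $m$. Therefore
$$
E\{\Delta_1\phi(\hat v)\}\le\frac{18\kappa}{\sqrt t}\{f(0)+\xi\},\qquad
2E\{\Delta_2\sqrt{\phi(\hat v)}\}\le\frac{2\sqrt{6\kappa}}{\sqrt t}\{f(0)+\xi\},
$$
the second by the Cauchy–Schwarz inequality. Now take expectations in (6) at $v=\hat v$. ∎

**Lemma 6.** *Let $1\le s_{ij}\le\sqrt\kappa$, $0<\eta\le1/24$ and $t\ge\kappa^2/\eta^2$. Let $(u^*,v^*)$ be any fixed fit, with cost $F^*$. Run Algorithm 1 on independent uniform rows, with guesses satisfying $|g_m-u^*_{I_m}|\le\gamma$, where $\gamma=\eta\sqrt{F^*/k}$. Then*
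$$
EF(\hat u,\hat v)\le EF(u^*,\hat v)\le(1+40\eta)F^* .
$$

*Proof.* The first inequality follows from Step 2 of Algorithm 1. For the second, fix a column $j$ and put $x_i=y_{ij}-u_i^*$ and $s_i=s_{ij}$.

By Minkowski's inequality, replacing $u^*_{I_m}$ by $g_m$ changes $\sqrt{\hat f(v)}$ by at most $\gamma$, for every $v$. Thus
$$
\sqrt{\hat f(\hat v_j)}\le\sqrt{\hat f(v_j^*)}+\tfrac52\gamma ,
$$
even if Step 1 is solved only to additive accuracy $\gamma^2/4$. Squaring gives
$$
\hat f(\hat v_j)\le(1+\eta)\hat f(v_j^*)+8\eta F^*/k .
$$
Apply Lemma 5, multiply by $a$, and sum over $j$. The result is at most $(1+24\eta)(1+8\eta)F^*\le(1+40\eta)F^*$. ∎

When the residuals are very large, a grid of guesses is too big to search. The next lemma replaces it. Let $F_1$ denote $F$ with all $s_{ij}=1$, and let $K_1=\min F_1$.

**Lemma 7.** *There is a fit $(u^\circ,v^\circ)$ with $F_1(u^\circ,v^\circ)\le(1+40\eta)K_1+2k$ in which every $u_i^\circ$ is a signed sum of at most $5t_1$ entries of $y$.*

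*Proof.* Apply Lemma 6 with $\kappa=1$, $t=t_1$, an optimal fit $(u^*,v^*)$ and exact guesses. Some choice of the sampled rows gives $F_1(u^*,\hat v)\le(1+40\eta)K_1$.

Since $\phi''(x)<0$ for $|x|>1$, each minimizer $\hat v_j$ lies within distance one of some point $y_{I_mj}-u^*_{I_m}$. Move it to that point. Since $|\phi'|\le1$, the total cost rises by at most $k$. Regard rows and columns as vertices, and join each column to one sampled row in which it now fits exactly.

Let $\tilde F$ be the cost with $\phi(x)$ replaced by $2\log(1+|x|)$, so that $F_1\le\tilde F\le F_1+k\log2$. A nonempty sum $\sum_m2\log(1+|x_m-z|)$ is concave in $z$ between consecutive points $x_m$, and it increases away from the extreme ones. It is therefore minimized at one of the $x_m$. We use this fact twice.

First, minimize $\tilde F$ over the effect of each unsampled row. That row then fits exactly in some column, and we join it to that column. We now have a spanning forest of at most $t_1$ trees, each of diameter at most four.

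Second, while there is more than one tree, add $z$ to the row effects of one tree and subtract $z$ from its column effects. Only cells with exactly one endpoint in that tree change their residuals. Minimizing $\tilde F$ over $z$ makes one of these residuals zero, and we add that cell as an edge.

Neither operation increases $\tilde F$, so the final fit has the stated cost. Its exactly fitted cells contain a spanning tree of diameter less than $5t_1$. Normalize so that $u_1^\circ=0$. Each $u_i^\circ$ is then an alternating sum of the entries of $y$ along a path in this tree. ∎

*Proof of Theorem 4.* Write $K=K(y,s)$ and assume $R>0$. In any fit, four residuals have a signed sum equal to $R$. Hence
$$
K\ge\phi\big(R/(4\sqrt\kappa)\big). \tag{7}
$$

*Case 1: $K/k\le\eta^{-1}\log(2\kappa)$.* By (7), Step 1 tries a value $h$ with $h\le K/k<4h$. Let $(u^*,v^*)$ be optimal. Some column $j_0$ has mean cost at most $K/k$, and we normalize so that $v^*_{j_0}=0$.

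By Markov's inequality, with probability at least $3/4$ the sampled cells in column $j_0$ have total cost at most $16th$. In that event,
$$
|u^*_{I_m}-y_{I_mj_0}|\le\sqrt{\kappa(e^{16th}-1)}\quad\text{for all } m .
$$
The grid points $g_m$ nearest to the $u^*_{I_m}$ are then among the guesses tried.

These nearest points always satisfy the hypothesis of Lemma 6, whether or not they are tried. Since $F\ge K$, Markov's inequality shows that they give cost at most $(1+160\eta)K$ with probability at least $3/4$. Both events hold with probability at least $1/2$.

*Case 2: $K/k>\eta^{-1}\log(2\kappa)$.* Here $k\le\eta K$. By (3), $F\le F_1$ and $K_1\le K+k\log\kappa\le(1+\eta)K$.

Apply Lemma 6 to $F_1$ and the fit of Lemma 7, with exact guesses. Step 2 tries every sample with these guesses, so it finds a fit with
$$
F\le(1+40\eta)\{(1+40\eta)(1+\eta)+2\eta\}K .
$$
In both cases the factor tends to one as $\eta\to0$.

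*Running time.* By (7), there are polynomially many values of $h$. Since $e^x-1\le xe^x$, each $g_m$ in Step 1 has at most $3+8\eta^{-1}\sqrt{t\kappa}\,e^{8th}$ values. For fixed $\eta$, we have $t=O(\kappa^2)$ and $h=O(\log\kappa)$. So each pair $(j_0,h)$ requires $\exp(O(\kappa^4\log\kappa))$ runs. Step 2 requires at most $a^{t_1}(2k+1)^{5t_1^2}$ runs, and $t_1$ does not depend on $\kappa$.

Each one-dimensional problem in Algorithm 1 minimizes the logarithm of a polynomial with rational coefficients. Isolating the real roots of its derivative solves it to additive accuracy $2^{-p}$, in time polynomial in $p$ and the size of the problem. By (7), a polynomially bounded $p$ gives accuracy $\eta^2K/(4k)$.

Lemma 6 already allows this error in the column effects. The same accuracy in the row effects and in the final comparison adds at most $\eta K$ to the cost. Taking $\eta$ small completes the proof. ∎

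### A.4 Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Since $\kappa(k)^4\log\kappa(k)=o(\log k)$, Theorem 4 shows that the running time is polynomial. By (3) and (4), the rounded arrays satisfy
$$
\sqrt{K(y,s)}\le\sqrt{\hat K}+n^{-1/2},\qquad \sqrt{(1+\varepsilon)K(y,s)}\ge\sqrt{\hat K}-n^{-1/2}. \tag{8}
$$

For validity, condition on data for which Step 2 is reached. All runs fail with probability at most $4^{-\ell-1}\le e^{-\ell-1}$. Otherwise $\tilde K\le(1+\varepsilon)K(y,s)$, and so $T\le\sqrt{(n-1)\hat K}+1$. Rejection then implies
$$
\sqrt{(n-1)\hat K}>\sqrt{2k}+\sqrt{2\ell+2}.
$$
By Lemma 1, the null rejection probability is at most $2e^{-\ell-1}\le e^{-\ell}$.

For the power, choose $\varepsilon$ with $(1+\varepsilon)^4\rho<1$. Let $\theta\in\mathcal A(\kappa(k))$ satisfy (1), with $c$ large. On the event of Lemma 3, the ratio of the $s_{ij}^2$ is at most $(1+\varepsilon)^3\kappa(k)\le8\kappa(k)$, so the algorithm does not stop in Step 1.

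Since $\tilde K\ge K(y,s)$ always, (8) and Lemma 3 give
$$
T\ge\frac{\sqrt{2\ell/\rho}-\sqrt{20k}}{(1+\varepsilon)^2}-1 .
$$
For large $c$ this exceeds $\sqrt{2k}+\sqrt{2\ell+2}+3$. The power is therefore at least $0.9$. ∎

*Proof of Theorem 6.* Lemmas 1–3 and (8) use only that the null means form a linear space, so they hold for $K_0$. Computing $K_0(y,s)$ requires $b$ one-dimensional minimizations, which take polynomial time by root isolation.

Use Algorithm 3 with $\tilde K=K_0(y,s)$ and $\varepsilon=1/n$, omitting the stopping rule in Step 1. Validity follows from Lemma 1 and (8) as before. Given $\rho<1$, apply Lemma 3 with a fixed $\varepsilon_0\in(0,1)$ such that $(1+\varepsilon_0)^4\rho<1$. For large $c$ we have $1/n\le\varepsilon_0$, and the power bound in the preceding proof holds with $\varepsilon_0$ in place of $\varepsilon$. ∎
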